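# The exact limit of masking in maximum likelihood regression with asymmetric errors and many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Running title.** Limit of masking.

**Key words.** Masking, undetectable contamination, robust confidence region, asymmetrically distributed errors, spherical spin glass.

**AMS classification.** Primary 62F35; secondary 62J05, 62F25.

## Abstract

Adaptive outlier rejection returns the maximum likelihood estimate when the data appear to agree with the model. We determine how wrong this estimate can then be, if agreement is judged by the best possible test. The setting is linear regression with $p$ Gaussian covariates of unknown mean and covariance, unknown intercept and scale, and a smooth log-concave error density of known, possibly asymmetric, shape. We assume $n^\delta\le p\le n^{1-\delta}$ and a fraction $c\sqrt{p/n}$ of arbitrary outliers, drawn independently of the other observations. The largest standardized bias of the slopes that can escape detection is asymptotically $B(c)\sqrt{p/n}$, where $B(c)$ is the value of an explicit convex program on functions of two variables. Any smaller bias is produced by a mixture of contaminated distributions that is contiguous to the model, and under which no estimator is more accurate than maximum likelihood. Any larger bias is detected by one affine invariant test that does not use $c$. Consequently, among confidence regions for the slopes that are valid under contamination, the smallest asymptotic radius at the model is exactly $\sqrt{1+B(c)^2}$ times the classical radius. The test is not claimed to be computationally efficient.

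## 1 Introduction

Costs, durations and other skewed responses are often analyzed by fitting a parametric regression model and looking for outliers. If none are found, the maximum likelihood fit is reported. Outliers can, however, move the fit so that they no longer stand out. This is known as masking, and it limits what a clean diagnostic can guarantee.

Gervini and Yohai (2002) and Marazzi and Yohai (2004) build the diagnostic into the estimator. The latter authors allow asymmetric errors and compare the empirical distribution of the residual likelihoods with its model counterpart. When the two agree, asymptotically nothing is rejected and the procedure reduces to maximum likelihood. Their robustness guarantee is a breakdown point. It does not say how large the error can be when the comparison finds nothing, or whether another comparison would find more.

Masking has mostly been measured by breakdown points of particular rules (Davies and Gather, 1993; Becker and Gather, 1999). Exact results on robust confidence limits concern one parameter or a fixed dimension (Huber, 1968; Rieder, 1994). For growing dimension and contamination fraction $\epsilon$, the optimal error is of order $\sqrt{p/n}+\epsilon$ (Chen et al., 2018; Gao, 2020). Related testing problems are studied by Canonne et al. (2023), and confidence sets for unknown $\epsilon$ by Luo and Gao (2024) and Diakonikolas et al. (2026). These high-dimensional results give orders of magnitude.

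In this paper we find the exact limit of masking, over all tests and all distributions of the outliers. We consider Gaussian covariates, $n^\delta\le p\le n^{1-\delta}$ and $\epsilon=c\sqrt{p/n}$. In this range bias and sampling error are comparable, so that the answer lies in the constant. That constant is the value $B(c)$ of a convex program, whose constraint is the high temperature condition for a spherical spin glass. It determines what any diagnostic can certify and how small a robust confidence region can be on clean data.

Several ingredients are borrowed. Contamination along a hidden direction is used by Diakonikolas et al. (2017, 2019). Diakonikolas et al. (2026) bound its detectability through a chi-square divergence. For a specified spiked tensor alternative, detection thresholds were bounded by Perry et al. (2020) and obtained from spin glass theory by Chen (2019) and Jagannath et al. (2020). Asking a test to accept the model and to certify an estimate whenever it accepts is the point of view of Rubinfeld and Vasilyan (2023). The new difficulty here is that the alternative is an entire contamination neighborhood and all parameters are estimated from the contaminated data. We show that one hidden direction is least favorable, and that its optimal profile can be realized by actual outliers.

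Section 2 gives the model. Section 3 defines $B(c)$ and the test. Section 4 states the main results, and Section 5 treats Gaussian and Log-Weibull errors. All proofs are in the Appendix.

## 2 Models and notations

Under the model $P_\theta$, with $\theta=(m,\Sigma,\lambda,\beta,\sigma)$,

$$y=\lambda+x^T\beta+\sigma e,\qquad x\sim N_p(m,\Sigma),$$

where $e$ is independent of $x$ and has a known cdf $F_0$ with density $\exp(-\rho)$. All components of $\theta$ are unknown and $\Sigma$ is nonsingular. We observe $n$ independent pairs $(x_i,y_i)$ from a member of

$$\mathcal H_\epsilon(\theta)=\{(1-\epsilon)P_\theta+\epsilon Q:\ Q\text{ a distribution on }R^{p+1}\}.$$

The following two assumptions hold throughout.

**A.** The function $\rho$ is convex and three times continuously differentiable. For each $r>0$, all moments of
$$M_r(e)=1+|e|+\sup_{|z-e|\le r}\{|\rho'(z)|+|\rho''(z)|+|\rho'''(z)|\}$$
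are finite.

**B.** For some fixed $\delta>0$, $n^\delta\le p\le n^{1-\delta}$. Limits are taken as $n\to\infty$.

Assumption A covers the Gaussian and logistic models, and the Log-Weibull model $\rho(z)=\exp(z)-z$. Put $s=\rho'$, $J=Es(e)^2$ and $\tau=\sqrt{p/n}$. Distances between slope vectors are measured by

$$d_\theta(t,t')=\sqrt J\,|\Sigma^{1/2}(t-t')|/\sigma .$$

The maximum likelihood estimate is $\hat\theta$. At the model, $d_\theta(\hat\beta,\beta)/\tau\to1$ in probability (Lemma 3).

Let $\mu$ be the law of $(u,e)$, where $u\sim N(0,1)$ is independent of $e$. The inner product and norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Along one direction of the covariates, the standardized score of the slope and the space of the other scores are

$$\ell=u\,s(e)/\sqrt J,\qquad \mathcal N=\operatorname{span}\{u,\ u^2-1,\ s(e),\ es(e)-1\}.$$

Let $\mathcal T$ be the span of $1$, $\ell$ and $\mathcal N$. For $|q|\le1$ and an independent copy $u'$ of $u$, define

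$$U_qg(u,e)=E_{u'}\,g(qu+\sqrt{1-q^2}\,u',e),\qquad \xi_g(q)=\langle g,U_qg\rangle=\sum_{k\ge0}q^k\|g^{(k)}\|^2 .$$

Here $g^{(k)}$ is the component of degree $k$ in the Hermite expansion of $g$ with respect to $u$. Finally, $h(q)=-q-\ln(1-q)$, and $dv$ is the uniform probability on the unit sphere of $R^p$.

## 3 Definition of the bound and of the test

**3.1 The masked bias.** For $c>0$, let $B(c)$ be the supremum of the numbers $b$ for which there are $g\in L^2(\mu)$ and $\eta\in\mathcal N$ with

$$g\ge b\ell+\eta-c\quad\text{a.e.},\tag{1}$$

$$\xi_g(q)\le h(q)\quad\text{for all }0\le q<1.\tag{2}$$

We write $R(c)=\sqrt{1+B(c)^2}$.

To interpret this program, suppose that the data have density $1+\tau g(v^Tx,y)$ with respect to the standard model, for an unknown direction $v$. To first order, (1) says that this distribution is a $c\tau$-contamination of a model whose slopes are at distance $b\tau$. Condition (2) will turn out to say that the perturbation cannot be detected.

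*Remark 1.* Since $h(q)\sim q^2/2$ at zero, (2) implies

$$E[g\mid e]=0,\qquad E[ug\mid e]=0,\qquad \|g^{(2)}\|^2\le1/2.\tag{3}$$

The first equation says that the residuals have the model distribution. A rule based on residual likelihoods examines only this consequence of (2).

**3.2 Diagnostic statistics.** Let $\xi$ be a power series with nonnegative coefficients and $\xi(1)<\infty$. Let $G$ be a centered Gaussian field on the sphere with covariance $p\,\xi(v^Tv')$. For a function $D$ on the sphere, put

$$\Psi_p(\xi,D)=\frac1p\,E\ln\int\exp\{G(v)+pD(v)\}\,dv .$$

From the data, compute $\hat x_i=\hat\Sigma^{-1/2}(x_i-\hat m)$ and $\hat e_i=(y_i-\hat\lambda-x_i^T\hat\beta)/\hat\sigma$. For a function $\psi$ with $\mu$-mean zero, let

$$S_\psi(v)=\frac1{n\tau}\sum_{i=1}^n\psi(v^T\hat x_i,\hat e_i),\qquad \hat\Psi(\psi)=\frac1p\ln\int\exp\{pS_\psi(v)\}\,dv .$$

Let $\mathcal D$ be the space of smooth compactly supported functions on $R^2$ that are orthogonal to $\mathcal T$. Fix a sequence $\psi_1,\psi_2,\dots$ that is dense in $\mathcal D$ for the supremum norm. Fix also smooth compactly supported functions $s_k$ with

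$$Es_k(e)=0,\qquad Es_k(e)s(e)=J,\qquad \|s_k-s\|\le\sqrt J/k,$$

and put $\ell_k=us_k(e)/\sqrt J$.

**3.3 The test.** The test of order $j$ accepts if $\hat\theta$ exists, is unique, and passes the following checks.

*Step 1.* Check that $\max_i\big||\hat x_i|^2/p-1\big|\le1/\ln n$ and that

$$\sup_{v,a,a'}\Big|\frac1n\sum_i I(v^T\hat x_i\le a,\ \hat e_i\le a')-\Phi(a)F_0(a')\Big|\le C_0\tau,\tag{4}$$

where $C_0$ is the constant of Lemma 4.

*Step 2.* Check that $\sup_v|S_{\ell_k}(v)|\le2/k$ for $k\le j$.

*Step 3.* Check that $\hat\Psi(\psi_k)\le\Psi_p(\xi_{\psi_k},0)+1/j$ for $k\le j$.

These statistics are invariant under affine changes of $x$ and under regression and scale changes of $y$. Their distribution at the model is therefore free of $\theta$. Let $j_n$ be the largest $j\le n$ for which the acceptance probability at the model is at least $1-1/j$. We denote by $\mathcal A_n$ the event that the test of order $j_n$ accepts. It does not depend on $c$.

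## 4 Robustness properties

**4.1 The masking threshold.** The first theorem bounds the error of a fit that passes the test.

**Theorem 1.** *We have $P_\theta^n(\mathcal A_n)\to1$. Moreover, for all $c>0$ and $\gamma>0$,*

$$\sup_\theta\ \sup_{H\in\mathcal H_{c\tau}(\theta)}H^n\Big(\mathcal A_n\cap\{d_\theta(\hat\beta,\beta)>(R(c)+\gamma)\tau\}\Big)\to0 .$$

The second shows that no test has a better guarantee. Write $\theta_w=(0,I_p,0,w,1)$ for $w\in R^p$.

**Theorem 2.** *Let $c>0$ and $0<b<B(c)$. There are priors on pairs $(\theta,H)$ with $H\in\mathcal H_{c\tau}(\theta)$ such that, when the data are drawn from $H^n$:*

*(a) any sequence of events $E_n$ with $\sup_wP_{\theta_w}^n(E_n)\to0$ has probability tending to zero;*

*(b) $d_\theta(\hat\beta,\beta)/\tau\to\sqrt{1+b^2}$ in probability;*

*(c) every sequence of estimators $T$ satisfies $d_\theta(T,\beta)/\tau\ge\sqrt{1+b^2}-o_P(1)$.*

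**4.2 Confidence regions.** Consider confidence regions $\mathcal C_n$ for $\beta$, with centers $T_n$. We call them *valid* if their smallest coverage probability over all $\theta$ and all $H\in\mathcal H_{c\tau}(\theta)$ has a positive lower limit. We say that they have *radius $r$ at the model* if

$$\inf_\theta P_\theta^n\Big(\sup_{t\in\mathcal C_n}d_\theta(t,T_n)\le r\tau\Big)\to1 .$$

**Theorem 3.** *Let $c>0$. Valid regions cannot have radius $r<R(c)$ at the model. For every $r>R(c)$, there are regions with radius $r$ at the model whose smallest coverage probability tends to one.*

**4.3 Improving an initial estimator.** By Theorem 2(c), an accepted fit is at least as accurate as any robust estimator can guarantee, even one that knows $c$. This has the following consequence.

**Corollary.** *Given any estimator $T^{(0)}$, put $T=\hat\beta$ on $\mathcal A_n$ and $T=T^{(0)}$ otherwise. At the model, $T=\hat\beta$ with probability tending to one. For all $c,\gamma>0$, uniformly in $t$,*

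$$\sup H^n\{d_\theta(T,\beta)>t+\gamma\tau\}\le\sup H^n\{d_\theta(T^{(0)},\beta)>t\}+o(1),$$

*where the suprema are over $\theta$ and $H\in\mathcal H_{c\tau}(\theta)$.*

*Remark 2.* Theorem 2 gives the lower bound $R(c)\tau$ for the minimax error over the whole neighborhood. We do not determine that minimax error, which also depends on detectable contamination. The sharp constants concern the slopes only. Outliers chosen after inspecting the regular observations are not covered, and we give no efficient algorithm for Steps 1 and 3.

## 5 Examples

The behavior of $B$ at both ends of its range is given by two linear programs. Let $\gamma_0$ be the supremum of the $b$ for which, with some constants $a,a',a''$,

$$|bs(e)/\sqrt J+a|\le1+a's(e)+a''(es(e)-1)\quad\text{for all }e.\tag{5}$$

Let $\gamma_\infty$ be the supremum of the $b$ for which $b\ell+\eta\le1$ everywhere, for some $\eta\in\mathcal N$.

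**Theorem 4.** *The function $B$ is finite, positive, nondecreasing and concave. Furthermore, $0<\gamma_0<\infty$ and*

$$B(c)\sim2\gamma_0\,c\sqrt{\ln(1/c)}\quad(c\to0),\qquad B(c)/c\to\gamma_\infty\quad(c\to\infty).$$

*For Gaussian errors, $\gamma_0=\gamma_\infty=1$. For Log-Weibull errors, $\gamma_\infty=0$ and $\gamma_0\approx1.20$ is the positive root of $\gamma\tanh\gamma=1$.*

Thus, for small $c$, Log-Weibull errors allow about 20% more masked bias than Gaussian errors. For large $c$ the order is reversed: the masked bias is proportional to the contamination in the Gaussian model and is of smaller order in the Log-Weibull model.

## Appendix

Constants $C$ may depend on $F_0$, $c$ and fixed auxiliary functions, but not on $n$. Put $K=n^{\delta/100}$. Then $\tau\le K^{-50}$, $p\ge K^{100}$ and $P(M_2(e)>K)=o(1/n)$. For a unit vector $v_0$ we write $q=v^Tv_0$ and regard functions of $q$ as functions of $v$. Under $dv$, the density of $q$ is proportional to $(1-q^2)^{(p-3)/2}$.

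We use three standard facts about $\Psi_p$, in which $D$ may take the value $-\infty$. The logarithm in its definition has Gaussian concentration with variance factor $p\xi(1)$. The map $D\mapsto\Psi_p(\xi,D)$ is convex. Finally, Gaussian interpolation and Jensen's inequality give

$$|\Psi_p(\xi,D)-\Psi_p(\xi',D)|\le\sup_{|q|\le1}|\xi(q)-\xi'(q)|,\qquad 0\le\Psi_p(\xi,D)-\frac1p\ln\int e^{pD}dv\le\frac{\xi(1)}2 .\tag{6}$$

**Lemma 1.** *(a) $\Psi_p(\xi,\xi)\ge\xi(1)/2$. (b) If $\xi\le h$ on $[0,1)$, then $\Psi_p(\xi,\xi)\to\xi(1)/2$. (c) If $\xi$ is a polynomial and $\xi>h$ somewhere on $[0,1)$, then $\limsup\Psi_p(\xi,0)<\xi(1)/2$.*

*Proof.* Let $P^*$ be the law of $G+p\xi(v^Tv_0)$ with $v_0$ uniform. Its density with respect to the law of $G$ is $L=\int\exp\{G-p\xi(1)/2\}dv$. Hence $p\{\Psi_p(\xi,\xi)-\xi(1)/2\}=E^*\ln L$ is a Kullback–Leibler divergence, and (a) follows.

Let $\xi$ be a polynomial with $\xi(0)=\xi'(0)=0$. The Crisanti–Sommers formula (Talagrand, 2006, for even $\xi$; Chen, 2013, in general) states that $\Psi_p(\xi,0)$ converges to the infimum of

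$$\frac12\Big[\int_0^1\xi'(q)\zeta(q)\,dq+\int_0^r\frac{dq}{\int_q^1\zeta(t)\,dt}+\ln(1-r)\Big]$$

over $r<1$ and distribution functions $\zeta$ on $[0,1]$ with $\zeta(r)=1$. This functional is convex in $\zeta$. At $\zeta\equiv1$ its value is $\xi(1)/2$, and its derivative in the direction $\zeta-1$ is $\frac12\int(h-\xi)\,d\zeta$. So the limit equals $\xi(1)/2$ if $\xi\le h$, and is smaller otherwise.

A constant term $a_0>0$ contributes nothing to $\Psi_p$. A linear term $a_1q$ with $a_1>0$ has, by itself, limiting value $\max_q\{\sqrt{a_1}\,q+\frac12\ln(1-q^2)\}<a_1/2$. Applying Jensen's inequality to the other terms completes (c).

If $\xi\le h$, truncation of the series and (6) give $\Psi_p(\xi,0)\to\xi(1)/2$. Thus $\ln L=o_P(p)$ under the law of $G$. For each $a>0$ it follows that

$$P^*(\ln L\le ap)=E[L\,I(\ln L\le ap)]\ge e^{-o(p)}.$$

If $E^*\ln L\ge2ap$ along a subsequence, concentration given $v_0$ would make this probability exponentially small. This proves (b). ∎

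**Lemma 2.** *Let $A_1,\dots,A_n$ be i.i.d. random functions on the sphere with $|A_i|\le2\tau K^3$. Suppose that $D$ is bounded and that, uniformly,*

$$EA_i(v)=\tau^2D(v)+o(\tau^2),\qquad EA_i(v)A_i(v')=\tau^2\xi(v^Tv')+o(\tau^2).$$

*Then, uniformly over nonzero finite measures $\pi$, the variable $p^{-1}\ln\int\exp(\sum A_i)\,d\pi$ has variance $o(1)$ and mean $p^{-1}E\ln\int\exp(G+pD)\,d\pi+o(1)$.*

*Proof.* The Efron–Stein inequality bounds the variance by $CK^6/p$. For the mean we use Lindeberg's method, as in Carmona and Hu (2006). Replace the $A_i$ one at a time by $\tau G_i+\tau^2D$, where the $G_i$ are independent Gaussian fields with covariance $\xi$. Let $[\cdot]$ be the average under $\pi$ tilted by the other terms. For either choice $A$ of the current term,

$$\Big|\ln[e^A]-[A]-\tfrac12\big([A^2]-[A]^2\big)\Big|\le C\,[\,|A|^3e^{|A|}]\,[e^{|A|}].$$

The right side has expectation $O(\tau^3K^9)=o(\tau^2)$. The expectations of the three polynomial terms agree for the two choices up to $o(\tau^2)$. The total error is $o(n\tau^2)=o(p)$. ∎

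In Lemmas 3–5 and in the proof of Theorem 1 we take $\theta=\theta_0=(0,I_p,0,0,1)$, as invariance permits. Let $(x_i^0,e_i)$ be a sample from $P_{\theta_0}$, and let $P_n$ be its empirical measure. Put

$$\hat b=\sqrt J\hat\beta/\tau,\qquad Z=\frac1{n\tau\sqrt J}\sum_ix_i^0s(e_i).$$

Given the errors, $Z$ is a spherical Gaussian vector, and $|Z|\to1$ in probability.

**Lemma 3.** *At the model, with probability tending to one, $\hat\theta$ is unique and $|\hat m|+\|\hat\Sigma-I_p\|_{op}\le C\tau$. Also $|\hat\lambda|+|\hat\sigma-1|=o_P(\tau)$ and $|\hat b-Z|=o_P(1)$.*

*Proof.* The bounds for the sample mean and covariance are standard. In the parameter $\vartheta=(\lambda/\sigma,\beta/\sigma,1/\sigma-1)$, with $z=(-1,-x,e)$, the negative log-likelihood is the convex function

$$\mathcal L(\vartheta)=P_n\rho(e+\vartheta^Tz)-\ln(1+\vartheta_3).$$

Choose an interval on which $\rho''$ is bounded below by a positive number. Consider the event that $e+\vartheta^Tz$ lies in this interval and $|t^Tz|\ge c_1$. For small $c_1>0$, it has probability at least $c_1$, uniformly in unit vectors $t$ and $|\vartheta|\le c_1$. These events have VC dimension $O(p)$. Hence, with probability tending to one, $\mathcal L$ is uniformly strongly convex on a fixed ball around zero.

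It therefore suffices to prove $|\nabla\mathcal L(\vartheta^*)|=o_P(\tau)$ at $\vartheta^*=(0,\tau Z/\sqrt J,0)$. Separating the $i$-th term of $Z$ shows that $\max_i|z_i^T\vartheta^*|\le C\tau K$ with probability tending to one. Taylor's formula and the Cauchy–Schwarz inequality then give

$$\nabla\mathcal L(\vartheta^*)=\nabla\mathcal L(0)+\nabla^2\mathcal L(0)\vartheta^*+O_P(\tau^2K^3).$$

The concentration of weighted Gaussian covariance matrices gives $\|\nabla^2\mathcal L(0)-E\nabla^2\mathcal L(0)\|_{op}=O_P(\tau K^3)$. The slope block of the expected Hessian is $JI_p$, and its cross blocks with the other two coordinates vanish. So the slope coordinates cancel up to $O_P(\tau^2K^3)$. The other two coordinates of $\nabla\mathcal L(0)$ are $O_P(n^{-1/2})=o_P(\tau)$. ∎

Next we replace the observations in a deterministic set $O$ of at most $(c+1)n\tau$ indices by deterministic outliers. Let

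$$\nu=\frac1{n\tau}\sum_{i\in O}\delta_{(x_i,y_i)}.$$

**Lemma 4.** *There is a constant $C_0$, depending only on $F_0$, such that Step 1 is passed at the model with probability tending to one. With outliers, outside an event of probability tending to zero, passing Step 1 implies*

$$|\hat m|+\|\hat\Sigma-I_p\|_{op}+|\hat\lambda|+|\hat\beta|+|\hat\sigma-1|\le C\tau,\tag{7}$$

$$\sup_v\int(v^Tx)^2d\nu\le C,\qquad \max_{i\in O}\big||x_i|^2/p-1\big|\le2/\ln n.\tag{8}$$

*Proof.* Intersections of two half-spaces have VC dimension $O(p)$. With probability tending to one, the frequencies in (4) are thus within $C\tau$ of the corresponding probabilities for a new observation from $P_{\theta_0}$, with $\hat\theta$ held fixed.

At the model, Lemma 3 shows that for this new observation the law of $(v^T\hat x,\hat e)$ is within $C\tau$ of $\mu$ in total variation. This gives (4). Chi-square tail bounds give the check on $|\hat x_i|$.

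Conversely, suppose that (4) holds. Letting $a'\to\infty$ shows that each $v^T\hat x$ has mean $O(\tau)$ and variance $1+O(\tau)$. This bounds $\hat m$ and $\hat\Sigma$. The events $\{x^T\hat\beta\le0\}$ and $\{e\le x^T\hat\beta\}$ are of the kind considered in (4), so their covariance is $O(\tau)$. Its absolute value equals

$$\tfrac14E\{F_0(|\hat\beta||u|)-F_0(-|\hat\beta||u|)\}\ge\min(|\hat\beta|,1)/C.$$

Hence $|\hat\beta|\le C\tau$. Now $F_0(\hat\lambda+\hat\sigma a')=F_0(a')+O(\tau)$, and the values $a'=0,1$ complete (7).

By (7), $n^{-1}\sum x_ix_i^T\preceq(1+C\tau)I_p$. The regular observations alone contribute at least $(1-C\tau)I_p$. This gives the first part of (8). The second follows from (7) and the check on $|\hat x_i|$. ∎

**Lemma 5.** *Assume (8), and let $\psi$ belong to $\mathcal D$ or be one of the $\ell_k$. Write $\psi_v(x,y)=\psi(v^Tx,y)$. On the event (7), uniformly in $v$,*

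$$S_\psi(v)=\tau^{-1}P_n\psi_v+\nu\psi_v-\langle\psi,\ell\rangle\,v^T\hat b+o_P(1).$$

*Proof.* The function summed in $S_\psi(v)$ has the form

$$\tilde\psi(x,y)=\psi\big(\tilde v^Tx-\tilde m,\ (y-\tilde\lambda-x^T\tilde\beta)/\tilde\sigma\big),$$

where $\tilde v-v$, $\tilde m$, $\tilde\lambda$, $\tilde\beta$ and $\tilde\sigma-1$ are $O(\tau)$. We prove the expansion uniformly over all such deterministic values. Since $\psi$ has compact support in its second argument,

$$|\tilde\psi-\psi_v|\le C(1+|v^Tx|)\{\tau+|(\tilde v-v)^Tx|+|x^T\tilde\beta|\}.\tag{9}$$

By (8) and the Cauchy–Schwarz inequality, $\nu(\tilde\psi-\psi_v)=O(\tau)$.

Under $P_{\theta_0}$, the right side of (9) has subexponential norm $O(\tau)$. There are $O(p)$ parameters. Bernstein's inequality on a net of mesh $n^{-2}$ gives

$$\sup|(P_n-P_{\theta_0})(\tilde\psi-\psi_v)|=O_P(\tau^2\sqrt{\ln n})=o_P(\tau).$$

The function $\psi$ is orthogonal to $1$ and $\mathcal N$. Taylor's formula and integration by parts therefore give

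$$P_{\theta_0}\tilde\psi=-\langle\psi,\ell\rangle\sqrt J\,v^T\tilde\beta+O(\tau^2).$$

Finally, by the same net argument, the sum of $\tilde\psi$ over the replaced regular observations is uniformly $O_P(\sqrt{|O|p\ln n}+p\ln n+|O|\tau)=o_P(n\tau)$. ∎

**Proof of Theorem 1.** Define $Z_k$ as $Z$, with $s_k$ in place of $s$. Then $|Z_k-Z|\le1/k+o_P(1)$. Put $a_k=J^{-1/2}\int xs_k(y)\,d\nu$. Under (7) and (8), Lemmas 2 and 5 give

$$S_{\ell_k}(v)=v^T(Z_k+a_k-\hat b)+o_P(1),\qquad \hat\Psi(\psi)=\Psi_p(\xi_\psi,D_\psi)+o_P(1)\quad(\psi\in\mathcal D),\tag{10}$$

where $D_\psi(v)=\nu\psi_v$. Here Lemma 2 is applied with $A_i(v)=\tau\psi_v(x_i^0,e_i)$ and $d\pi=\exp(pD_\psi)dv$.

At the model $\nu=0$. Lemmas 3 and 4 and (10) show that the test of any fixed order accepts with probability tending to one. Hence $j_n\to\infty$, which proves the first assertion.

For the second, condition on which observations come from $Q$ and on their values. It suffices to treat deterministic outliers with $\limsup|O|/(n\tau)\le c$. Suppose that the probability in the theorem stays away from zero along a subsequence. Since (8) is not random, it must then hold.

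Fix $k>3/\gamma$. On $\mathcal A_n$, (10) gives $|\hat b-Z-a_k|\le3/k+o_P(1)$. The vector $a_k$ is bounded and deterministic, so $|Z+a_k|^2=1+|a_k|^2+o_P(1)$. We obtain a contradiction by proving that, along a further subsequence,

$$\lim|a_k|\le B(c).\tag{11}$$

*Reduction to one direction.* We may assume $a_k\ne0$, and we take $v_0=a_k/|a_k|$. Along a subsequence, the image of $\nu$ under $(x,y)\mapsto(v_0^Tx,y)$ converges vaguely to a measure $\nu^*$ of mass $c'\le c$. By (8), convergence also holds for continuous functions with at most linear growth in $u$ and compact support in $e$. In particular $|a_k|\to\nu^*\ell_k$.

Because $\mathcal A_n$ has probability bounded away from zero, Step 3 and (10) imply

$$\Psi_p(\xi_\psi,D_\psi)\le\Psi_p(\xi_\psi,0)+o(1).$$

This holds for each $\psi_j$, and by density for each $\psi\in\mathcal D$.

The left side is convex in $D_\psi$ and is unchanged when $D_\psi$ is composed with a rotation. It can therefore only decrease if $D_\psi$ is averaged over the rotations that fix $v_0$. The average is

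$$\int E_V\,\psi\big(q\,v_0^Tx+\sqrt{1-q^2}\,|x^\perp|V,\ y\big)\,d\nu .$$

Here $x^\perp$ is the component of $x$ orthogonal to $v_0$, and $V$ is a coordinate of a uniform unit vector in $R^{p-1}$. By (8), this average converges to $\nu^*(U_q\psi)$, uniformly in $q$. Thus

$$\Psi_p\big(\xi_\psi,\ \nu^*(U_q\psi)\big)\le\Psi_p(\xi_\psi,0)+o(1),\qquad\psi\in\mathcal D.\tag{12}$$

*Hermite expansion of $\nu^*$.* From (6) and (12), for $|q|<1$,

$$\nu^*(U_q\psi)+\tfrac12\ln(1-q^2)\le\tfrac12\|\psi\|^2 .$$

So the functional $\psi\mapsto\nu^*(U_q\psi)$ is bounded in $L^2(\mu)$ on $\mathcal D$. It is then bounded on all smooth compactly supported functions, because $\mathcal D$ is defined by finitely many bounded linear constraints. Let $r_q\ge0$ be its representer in $L^2(\mu)$.

We have $U_tr_q=r_{tq}$, and $U_q$ commutes with the projection on $\mathcal T$. Therefore

$$r_q=U_q(c'+b\ell+\eta)+g_q,\qquad g_q=\sum_iq^ig^{(i)},\tag{13}$$

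where $\eta\in\mathcal N$, each $g^{(i)}$ has degree $i$ and is orthogonal to $\mathcal T$, and $b,\eta,g^{(i)}$ do not depend on $q$.

*Verification of (2).* Let $\psi^*=\sum_{i\le N}g^{(i)}$ and $\xi=\xi_{\psi^*}$. Approximate $\psi^*$ in $L^2(\mu)$ by functions $\psi\in\mathcal D$. Then $\nu^*(U_q\psi)=\langle g_q,\psi\rangle$ tends to $\xi(q)$, uniformly on $|q|\le q_1<1$.

By (6) and (12), the version of $\Psi_p(\xi,\xi)$ with the integral restricted to $|q|\le q_1$ is at most $\Psi_p(\xi,0)+o(1)$. The version restricted to $|q|>q_1$ is at most $\frac32\xi(1)+\frac12\ln(1-q_1^2)+o(1)$, which is negative for $q_1$ near one. Concentration of the two logarithms, together with $\Psi_p(\xi,0)\ge0$, now gives

$$\Psi_p(\xi,\xi)\le\Psi_p(\xi,0)+o(1).$$

By Lemma 1(a) and (c), this forces $\xi\le h$. Letting $N\to\infty$, we get $\sum_iq^i\|g^{(i)}\|^2\le h(q)$.

Consequently $g_t$ satisfies (2) for every $0<t<1$. By (13), $g_t\ge-tb\ell-U_t\eta-c$. The reflection $u\mapsto-u$ shows that the sign of $b$ is immaterial, so $|b|\le B(c)$.

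Finally, $g^{(1)}=0$, $U_t\ell_k=t\ell_k$, $\langle\ell_k,\ell\rangle=1$ and $\ell_k\perp\mathcal N$. Hence $\nu^*\ell_k=t^{-1}\langle r_t,\ell_k\rangle=b$. This proves (11). ∎

The lower bound needs a solution of the program with controlled growth and some slack.

**Lemma 6.** *If $0<b<B(c)$, there are $g$, $\eta\in\mathcal N$, $\gamma>0$ and $\kappa<1$ such that*

$$g\ge b\ell+\eta-c+\gamma,\qquad \xi_g\le\kappa h\ \text{ on }[0,1),\qquad |g|\le C(1+u^2)(1+|e|)(1+|s(e)|).$$

*Proof.* Take a solution of (1)–(2) for some $b'>b$ and multiply it by $b/b'$. This leaves constant slack in (1) and gives $\xi_g\le(b/b')^2h$.

Convexity of $\rho$ gives $es(e)\ge|s(e)|-C$. After subtracting a small multiple of $es(e)-1$ from $\eta$, we can therefore write

$$g=b\ell+\eta-c+\omega+k,\qquad \omega=2\gamma(1+|s(e)|),\quad k\ge0,$$

with $\gamma>0$. By (3), $|E[uk\mid e]|\le C(1+|s|)$ and $E[k\mid e]\le C(1+|e|)(1+|s|)$.

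Put $k_N=\min(k,N)$ for those $e$ with $|E[u(k-N)_+\mid e]|\le1$, and $k_N=0$ otherwise. Then $\|k-k_N\|\to0$. The defects

$$d_0=E[k-k_N\mid e],\qquad d_1=E[u(k-k_N)\mid e]$$

tend to zero in $L^2$. They satisfy $0\le d_0\le E[k\mid e]$ and $|d_1|\le C_1(1+|s|)$, with $C_1$ independent of $N$.

Choose a bounded function $\chi(u)$ with $E\chi=0$, $Eu\chi=1$ and $\chi\ge-\gamma/C_1$. A suitable multiple of $I(u>a)/P(u>a)-1$ will do for large $a$. Replace $k$ by

$$k_N+d_0+|d_1|\,\chi(u\operatorname{sign}d_1).$$

The resulting function $g'$ has the required lower bound and growth. It satisfies the two equations in (3), and $\|g'-g\|\to0$ as $N\to\infty$. Since $g'-g$ has no component of degree 0 or 1,

$$\xi_{g'}(q)^{1/2}\le\xi_g(q)^{1/2}+q\|g'-g\|.$$

As $q^2\le2h(q)$, a large $N$ completes the proof. ∎

**Proof of Theorem 2.** Take $g,\eta,\gamma,\kappa$ from Lemma 6, and write

$$\eta=a_1u+a_2(u^2-1)+a_3s(e)+a_4(es(e)-1).$$

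*Construction of the outliers.* For a unit vector $v$, let $\theta(v)$ have the components

$$m=\tau a_1v,\quad \Sigma=(I_p+\tau a_2vv^T)^2,\quad \lambda=\tau a_3,\quad \beta=\tau bv/\sqrt J,\quad \sigma=1+\tau a_4 .$$

Let $\Omega=\{(u,y):|u|\le\ln n,\ M_1(y)\le K+1\}$. With $u=v^Tx$, Assumption A gives $P_{\theta(v)}(\Omega^c)=o(1/n)$. On $\Omega$, Taylor's formula gives

$$(1-c\tau)\,dP_{\theta(v)}/dP_{\theta_0}=1+\tau(b\ell+\eta-c)+O(\tau^2K^6).$$

The conditional moments $E[gI_\Omega\mid e]$ and $E[ugI_\Omega\mid e]$ are uniformly $o(1)$. Remove them by subtracting from $gI_\Omega$ a function of the form $d_0(e)+d_1(e)\operatorname{sign}u$. The result $g_n$ has no component of degree 0 or 1. It satisfies $|g_n|\le K^3$ and $\|g_n-g\|\to0$.

Define the probability measure $\tilde H_v$ by

$$d\tilde H_v=\{1+\tau g_n(v^Tx,y)\}\,dP_{\theta_0}.$$

Because of the slack $\gamma$, it dominates $(1-c\tau)P_{\theta(v)}$ on $\Omega$ for large $n$. Let $Q_v$ be the normalized positive part of $\tilde H_v-(1-c\tau)P_{\theta(v)}$, and put $H_v=(1-c\tau)P_{\theta(v)}+c\tau Q_v$. The total variation distance between $H_v$ and $\tilde H_v$ is $o(1/n)$. We may therefore work with $\tilde H_v^n$.

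*The direction cannot be estimated.* Draw $v_0$ uniformly and sample from $\tilde H_{v_0}$. Put

$$L_v=\prod_i\{1+\tau g_n(v^Tx_i,y_i)\},\qquad L=\int L_v\,dv .$$

Temporarily add the observation $Y=\sqrt{tp}\,v_0v_0^T+W$, where $W$ has independent standard normal entries. Let $p\Gamma(t)$ be the Kullback–Leibler divergence of the joint law of the sample and $Y$ from the law of independent $P^n_{\theta_0}$ and $W$.

Given $v_0$, the functions $A_i(v)=\ln\{1+\tau g_n(v^Tx_i,y_i)\}$ satisfy Lemma 2 with $\xi=\xi_g$ and $D=\xi_g(q)-\xi_g(1)/2$. Absorbing the likelihood of $Y$ into $\pi$, we get

$$\Gamma(t)=\Psi_p(\xi_t,\xi_t)-\xi_t(1)/2+o(1),\qquad \xi_t(q)=\xi_g(q)+tq^2 .$$

For $t=(1-\kappa)/2$ we have $\xi_t\le h$, so $\Gamma(t)\to0$ by Lemma 1(b).

The relation between information and mean square error in a Gaussian channel (Guo et al., 2005) gives

$$\Gamma'(t)=\tfrac12E\big\|E[v_0v_0^T\mid\text{sample},Y]\big\|_F^2\ \ge\ \tfrac12E\big\|E[v_0v_0^T\mid\text{sample}]\big\|_F^2 .$$

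Since $\Gamma(0)\ge0$, we conclude that

$$E\big\|E[v_0v_0^T\mid\text{sample}]\big\|_F^2\to0.\tag{14}$$

Thus $\hat v^Tv_0\to0$ in probability for every unit vector $\hat v$ computed from the sample and independent randomness. This includes a draw from the posterior.

*Contiguity.* By (14), for each $q_0>0$,

$$L=(1+o_P(1))\int_{|q|\le q_0}L_v\,dv .$$

Given $v_0$, we have $EL_v=\{1+\tau^2\xi_{g_n}(q)\}^n\le\exp\{p\xi_{g_n}(q)\}$. Now $\|g^{(2)}\|^2\le\kappa/2$, and $g_n$ starts at degree 2. Hence, for small $q_0$ and large $n$, $\xi_{g_n}(q)\le\kappa'q^2/2$ on $|q|\le q_0$, with $\kappa'<1$.

The even moments of $\sqrt p\,q$ are at most those of a standard normal variable. The last integral therefore has expectation at most $(1-\kappa')^{-1/2}$. So the likelihood ratio $L$ is bounded in probability under the mixture. This means that the mixture is contiguous to $P_{\theta_0}^n$.

To define the prior, draw $w\sim N(0,I_p)$ independently of $v_0$, and transform $H_{v_0}$ and $\theta(v_0)$ by $y\mapsto y+x^Tw$. The joint law of $w$ and the data is then contiguous to the one in which the data come from $P_{\theta_w}^n$. This proves (a).

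*Error of an estimator.* Put $z=\sqrt J(T-w)/\tau$. By (14),

$$d_\theta(T,\beta)^2/\tau^2=(1+O(\tau))\,|z-bv_0|^2=(1+o_P(1))(|z|^2+b^2).\tag{15}$$

For $T=\hat\beta$, Lemma 3 and contiguity give $|z|\to1$, which proves (b).

For (c), by contiguity it suffices to show that $|z|\ge1-o_P(1)$ when the data come from $P_{\theta_w}^n$. We use a localized form of van Trees' argument. The score of the joint density with respect to $w$ is $S=\sum x_is(e_i)-w$, and $|S|/\sqrt{npJ}\to1$ in $L^1$.

Let $0<r<1$. Take a smooth function $0\le\chi\le1$ that equals one on $[0,r^4]$ and vanishes beyond $r^2$. Integration by parts in $w$ gives

$$E[\chi(|z|^2)(T-w)^TS]=pE\chi(|z|^2)+O(1).$$

By the Cauchy–Schwarz inequality, the left side is at most $rp\,E\chi(|z|^2)+o(p)$. Hence $P(|z|\le r^2)\to0$. Together with (15), this proves (c). ∎

**Proof of Theorem 3 and the Corollary.** Let $r>r'>R(c)$. On $\mathcal A_n$ take the region $\{t:d_{\hat\theta}(t,\hat\beta)\le r'\tau\}$, and otherwise take $R^p$. By (7), the metrics $d_{\hat\theta}$ and $d_\theta$ agree on $\mathcal A_n$ up to a factor $1+O(\tau)$, outside an event of vanishing probability. Theorem 1 gives the required coverage and radius.

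Suppose now that valid regions have radius $r<R(c)$ at the model. Choose $b<B(c)$ with $\sqrt{1+b^2}>r$. By Theorem 2(a), under the prior the Euclidean radius of the region is at most $r\tau/\sqrt J$ with probability tending to one. Validity then gives $d_\theta(T_n,\beta)\le(r+o(1))\tau$ with probability bounded away from zero. This contradicts Theorem 2(c).

For the Corollary, if $t\le(R(c)-\gamma/2)\tau$, the right side tends to one by Theorem 2(c). Otherwise, Theorem 1 shows that the contribution of $\mathcal A_n$ to the left side tends to zero. ∎

**Proof of Theorem 4.** Monotonicity is clear. Concavity holds because (1)–(2) define a convex set of $(c,b,\eta,g)$.

For any solution and $0<q<1$,

$$U_q(b\ell+\eta)\le c+U_qg,\qquad \|U_qg\|^2\le h(q^2).\tag{16}$$

The left side has mean zero and lies in a fixed finite-dimensional space. Hence $|b|+\|\eta\|\le C(1+c)$, and $B$ is finite. Dividing (16) by $c$ and taking limit points gives $q\limsup_{c\to\infty}B(c)/c\le\gamma_\infty$. The choice $g=0$ gives $B(c)\ge\gamma_\infty c$.

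Taking expectations in (5) shows that $\gamma_0<\infty$. The inequality $es\ge|s|-C$ shows that $\gamma_0>0$.

Now let $c\to0$ and $t=2\sqrt{\ln(1/c)}$. For a solution, put $k=g-b\ell-\eta+c\ge0$. Then $\|U_qk\|\le C_q$. By (3),

$$E[k\mid e]=cW(e),\qquad E[uk\mid e]=-(bs/\sqrt J+a),$$

where $a$ is a constant and $W\ge0$ has the form of the right side of (5). Such functions $W$ form a compact set. Since $U_qk\ge0$,

$$q\,|bs/\sqrt J+a|\le tcW+E[(|u|-t)_+U_qk\mid e].$$

The last term has expectation at most $C_q\|(|u|-t)_+\|\le\sqrt2\,C_qc$. Divide by $ct$, take limit points, and let $q\to1$. This gives $\limsup B(c)/(ct)\le\gamma_0$.

Conversely, let $b,a$ satisfy (5) with right side $W$. Take $0<\kappa<1$ and $0<\varsigma<\min(1,2-2\kappa^2)$. Put

$$m(e)=-\kappa t(bs/\sqrt J+a)/W,$$

with $m=0$ where $W=0$. Let $k$ be $cW(e)$ times the ratio of the $N(m(e),\varsigma)$ density to the $N(0,1)$ density at $u$. Then

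$$\|k\|^2\le Cc^2\exp\{\kappa^2t^2/(2-\varsigma)\}\to0 .$$

The function $g=k-cW+\kappa ct(b\ell+au)$ has no component of degree 0 or 1, and $\|g\|\to0$. It therefore satisfies (2) for small $c$. It satisfies (1) with $\kappa ctb$ in place of $b$. This proves the lower bound, and also the positivity of $B$.

For Gaussian errors, the inequalities $|e|\le(1+e^2)/2$ and $ue\le(u^2+e^2)/2$ show that $\gamma_0,\gamma_\infty\ge1$. Averaging the constraints over $e=\pm1$, respectively $u=e=\pm1$, gives equality.

For Log-Weibull errors, $J=1$ and $es=\varphi(s)$, where $\varphi(s)=s\ln(1+s)$ is convex. Choose $d\in(0,1)$ with $d\operatorname{artanh}d=1$, so that $\varphi(d)+\varphi(-d)=2$. Averaging (5) over $s=\pm d$ gives $b\le1/d$. The tangents to $\varphi$ at $\pm d$ give

$$\varphi(s)\ge1-\alpha d+\alpha's+|\alpha s+\alpha''|$$

for some constants with $\alpha>0$. Dividing by $\alpha d$ gives (5) with $b=1/d$. Thus $\gamma_0=1/d$, which solves $\gamma\tanh\gamma=1$. Finally, along $u=e^2$ with $e\to\infty$, the score $\ell$ dominates every member of $\mathcal N$. Hence $\gamma_\infty=0$. ∎
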